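\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\epsilon}

\title{Spike latency in competitive neuron models:\\ a sharp law for one compartment and a counterexample with two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Franci, Drion and Sepulchre argued from a planar phase portrait that a delayed first spike requires a cooperative slow variable. We determine how far this principle extends. We consider one compartment with any number of independent gates, the fast ones cooperative and the slow ones competitive, stimulated from a fixed resting state. We assume a nondegenerate fast threshold and a positive chord conductance below it. For a small timescale ratio $\e$, no nondecreasing depolarizing stimulus bounded by the fast threshold produces a spike. When the fast gates are instantaneous, the condition on $\e$ is explicit and its constant is optimal. For $\e^{-1/3}\ll T\ll\e^{-1}$, the current steps that fire with latency above $T$ form a set of measure $\e^{2/3}\exp(-(C+o(1))\e^{1/2}T^{3/2})$, with $C$ explicit. The principle fails for two compartments: we construct a model with three competitive gates whose latency is of order $1/\e$ on an interval of currents independent of $\e$.
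\end{abstract}

\section{Introduction}

Some neurons answer a current step at once or not at all. Others stay below threshold for a long time and then fire. In their study of the mirrored FitzHugh--Nagumo model, Franci, Drion and Sepulchre \cite{FDS} identified this spike latency as a signature of their excitability Types IV and V, in which the slow variable is cooperative at rest. They argued that competitive models cannot show it \cite[Section 6.3]{FDS}. If this holds for detailed models, a routine recording detects slow positive feedback.

The argument in \cite{FDS} is planar and qualitative, and it does not say which delays are excluded. The distinction between the two kinds of gates was carried to arbitrary dimension in \cite{balance}, where its link with latency is supported by simulations. It has since been developed for integrate-and-fire models \cite{MQIF} and, for bistability, in a model with two slow variables \cite{CS}. The relation between latency and threshold geometry goes back to FitzHugh \cite{FH}, whose quasi-thresholds are now described by repelling slow manifolds \cite{Mitry,DMW}. Logarithmic latencies were recently derived for a planar switching model and fitted in a three-dimensional one \cite{Sonnino}. We know of no earlier theorem that excludes late spikes for an arbitrary number of competitive gates. The difficulty is global. With several time constants the voltage can fall and rise again, and a dip below rest can prepare a rebound.

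We prove such a theorem for one compartment with independent first-order gates, together with a matching lower bound. The assumptions are a nondegenerate fast threshold, cooperative fast gates, competitive slow gates and a positive subthreshold chord conductance. The resting state is fixed and the timescale ratio $\e$ is small. Latencies of order $\e^{-1/3}$ then occur in every such model, on a window of currents of width proportional to $\e^{2/3}$. For longer latencies the window closes at a stretched exponential rate, which we compute. Latencies of order $1/\e$ need exponentially fine tuning of the current.

Two constructions mark the limits of this extension. The first shows that our explicit condition on $\e$ cannot be relaxed by any constant factor. The second shows that a single dendritic compartment is enough to restore robust latency of order $1/\e$ without any cooperative slow gate.

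Some ingredients are classical. The Riccati equation near a fold, the scale $\e^{2/3}$ and the first zero of the Airy function come from the theory of jump points \cite{MR,KS}. Reading spikes as zeros of a linear second-order equation follows \cite{EK}. Our examples exploit postinhibitory facilitation \cite{DSR}. The contributions here are the trapping argument valid for all times, the two-sided latency law, and the two examples.

Section 2 introduces the model. Section 3 proves the trapping result. Section 4 analyzes the passage through the fast threshold, and Section 5 derives the latency law. Section 6 contains the examples, and Section 7 discusses the results.

\section{A competitive model with many gates and its physiological meaning}

We study
\begin{subequations}\label{model}
\begin{align}
\dot V&=F(V,m,n)+I,\\
\dot m_j&=\rho_j(V)\,(m_{j,\infty}(V)-m_j),&&j=1,\dots,p,\\
\dot n_i&=\e\, r_i(V)\,(n_{i,\infty}(V)-n_i),&&i=1,\dots,N,
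\end{align}
\end{subequations}
with $p\ge0$ and $N\ge1$. All functions are smooth, the rates $\rho_j,r_i$ are positive, and the activation curves have positive derivative. An inactivation gate $h$ is represented by $1-h$. The case $p=0$ describes instantaneous fast gates.

Every solution starts at a resting state, which we translate to $V=0$, $m=0$, $n=0$, $I=0$. Thus $F(0,0,0)=0$ and all activation curves vanish at $0$. We fix a detection level $V_s>0$. For a step $I\ge0$, the \emph{latency} $L_\e(I)$ is the first time at which $V=V_s$, and is infinite if there is no such time.

Inequalities between vectors are componentwise. As long as $0\le V\le v$, the solution stays in the box
\[
B(v)=[0,v]\times[0,m_\infty(v)]\times[0,n_\infty(v)].
\]
Write $\Phi(V,n)=F(V,m_\infty(V),n)$. We use three hypotheses.
\begin{itemize}
\item[(H1)] \textbf{Fast threshold.} $F_{m_j}\ge0$ on $B(V_s)$. There are $V_f\in(0,V_s)$ and $I_f>0$ such that $\Phi(V,0)+I_f\ge0$ on $[0,V_s]$, with equality exactly at $V_f$, and $\Phi_{VV}(V_f,0)>0$.
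\item[(H2)] \textbf{Competitive slow gates.} $F_{n_i}\le0$ on $B(V_s)$, and $\Phi_{n_i}(V_f,0)<0$, for every $i$.
\item[(H3)] \textbf{Positive chord conductance.} There is $g>0$ such that $\Phi(V,n)-\Phi(0,n)\le-gV$ for $0\le V\le V_f$ and $0\le n\le n_\infty(V_f)$.
\end{itemize}
The \emph{fast threshold} $I_f$ is the firing threshold when the slow gates are frozen at rest. At the \emph{fold} $(V_f,m_\infty(V_f),0)$ we evaluate
\begin{equation}\label{constants}
a=\tfrac12\Phi_{VV},\qquad
c=1+\sum_j\frac{F_{m_j}m_{j,\infty}'}{\rho_j},\qquad
\beta=-\sum_i\Phi_{n_i}\,r_i\,n_{i,\infty},\qquad
\sigma=\frac{a\beta}{c^2}.
\end{equation}
The number $c$ is an effective capacitance. The number $\e\beta$ is the initial growth rate of the slow outward current when the voltage is clamped at $V_f$. Under (H2) it is positive.

\subsection*{The mirrored FitzHugh--Nagumo and Hodgkin--Huxley models}

In its original coordinates, the model of \cite{FDS} is
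\[
\dot V=V-V^3/3-n^2+I_{app},\qquad \dot n=\e\,(n_\infty(V-V_0)+n_0-n).
\]
Take an equilibrium $(V_h,n_h)$ with $V_h<-1$, and a detection level in $(-1,2)$. Then (H1) and (H3) hold, with the fold at $V=-1$, and
\[
a=c=1,\qquad \beta=2n_h\,\big(n_\infty(-1-V_0)-n_\infty(V_h-V_0)\big).
\]
Hypothesis (H2) holds exactly when $n_h>0$.

Next consider the Hodgkin--Huxley equations \cite{HH}, with the rates of $h$ and $n$ multiplied by $\e$. All the sign conditions hold between the potassium and sodium reversal potentials. Suppose that $\Phi(\cdot,0)$ has its usual shape, with negative slope from rest up to a nondegenerate minimum. Then (H1) holds for suitable $V_s$. Moreover (H3) follows. Indeed, $\Phi(V,n)-\Phi(0,n)$ is nonincreasing in the potassium gate and affine in $h$. With the potassium gate at rest, it is bounded above by a negative multiple of $V$ both at the resting value of $h$ and at $h=0$.

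\section{Competitive gates trap the voltage between rest and threshold}

For $0\le I\le I_f$, let $\bar V(I)\le V_f$ be the smallest nonnegative root of $\Phi(V,0)+I=0$. Set
\begin{equation}\label{K}
K=\sup\Big\{\sum_i|\Phi_{n_i}(0,n)|\,r_i(V)\,\frac{n_{i,\infty}(V)}{V}\ :\ 0<V\le V_f,\ 0\le n\le n_\infty(V_f)\Big\}.
\end{equation}

\begin{theorem}\label{T1}
Assume (H1)--(H3). For all sufficiently small $\e$ and every nondecreasing stimulus with $0\le I(t)\le I_f$,
\[
0\le V(t)\le\bar V(I(t))\qquad\text{for all }t\ge0.
\]
In particular there is no spike. If $p=0$, this holds whenever
\begin{equation}\label{four}
4\e K\le g^2.
\end{equation}
\end{theorem}

We first exclude an undershoot. Let $V_1\in[V_f,V_s)$ be such that (H3) holds with $V_1$ in place of $V_f$, possibly with a smaller $g$. By continuity, every $V_1$ close enough to $V_f$ qualifies.

\begin{lemma}\label{lower}
Assume (H1)--(H3). For small $\e$ and any positive, nondecreasing, piecewise constant stimulus, $V(t)>0$ for $t>0$ until $V$ first reaches $V_1$. If $p=0$ and $V_1=V_f$, condition \eqref{four} suffices.
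\end{lemma}

\begin{proof}
Let $g$ and $K$ be the constants for $V_1$. Since $\dot V(0)>0$, there is a maximal interval $(0,t_*)$ on which $0<V<V_1$. For a small $\delta>0$ put $\ell_j(v)=m_{j,\infty}(v)+\delta v$, and define
\[
W=\max\{V,\ell_1^{-1}(m_1),\dots,\ell_p^{-1}(m_p)\},\qquad u=\Phi(0,n)+I,\qquad D=u-\kappa W.
\]
The function $W$ is locally Lipschitz with values in $[0,V_1]$. We claim that, for a suitable $\kappa>0$,
\begin{equation}\label{W}
\dot W\le\max(D,0)-\kappa W\quad\text{almost everywhere.}
\end{equation}

Suppose $W=V$. Then $m_j\le m_{j,\infty}(V)+\delta V$ for all $j$, so (H1) and (H3) give
\[
\dot V\le\Phi(V,n)+I+C\delta V\le u-(g-C\delta)V.
\]
Choose $\delta$ and $\kappa$ with $2\kappa\le g-C\delta$. Then $\dot V\le D-\kappa W$. Suppose instead $W=\ell_j^{-1}(m_j)$. Since $V\le W$, we have $\dot m_j\le-\rho_j\delta W$. Hence $\dot W\le-\kappa W$ if $\kappa\le\delta\min\rho_j/\max\ell_j'$. This proves \eqref{W}. For $p=0$ the term $C\delta$ is absent and we take $\kappa=g/2$.

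Between jumps of the stimulus, (H2) and $n\ge0$ give $\dot u\ge-\e KV\ge-\e KW$. If $\e K\le\kappa^2$, then
\[
\dot D\ge-\kappa\max(D,0)+(\kappa^2-\e K)W\ge-\kappa\max(D,0).
\]
Jumps only increase $D$. Thus $u\ge D\ge I(0)e^{-\kappa t}$. If $V(t_*)=0$, the left derivative of $V$ at $t_*$ is $F(0,m,n)+I\ge u>0$, which is impossible.
\end{proof}

\begin{lemma}\label{upper}
Assume (H1) and let $0<v\le V_f$. On a time interval where the solution lies in $B(V_s)$ and $\Phi(v,n)+I\le0$, the pair of inequalities $V<v$, $m<m_\infty(v)$ is preserved.
\end{lemma}

\begin{proof}
While $V<v$, the gate equations preserve $m<m_\infty(v)$. Therefore $\dot V\le F(V,m_\infty(v),n)+I\le C(v-V)$, and $v-V$ cannot vanish in finite time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
First take a piecewise constant stimulus, and start the clock when it becomes positive. Fix $t$ and let $v=\bar V(I(t))$. By Lemma \ref{lower} with $V_1=V_f$, the solution lies in $B(V_f)$ until $V$ reaches $V_f$. In this box and before time $t$, (H2) gives $\Phi(v,n)+I\le\Phi(v,0)+I(t)=0$. Lemma \ref{upper} yields $V<v\le V_f$ on $[0,t]$. For a general stimulus, approximate it from below by piecewise constant ones and use continuous dependence.
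\end{proof}

\section{A Riccati equation governs the passage through threshold}

In this section we assume only (H1) and $\beta\ne0$.

\subsection*{The frozen system}

Let $\e=0$, $n=0$ and $I$ be constant. The quantities $\dot V$ and $d_j=m_{j,\infty}(V)-m_j$ satisfy
\[
\ddot V=F_V\dot V+\sum_jF_{m_j}\rho_jd_j,\qquad \dot d_j=m_{j,\infty}'\dot V-\rho_jd_j.
\]
The off-diagonal coefficients are nonnegative in $B(V_s)$. So the conditions $\dot V>0$, $d\ge0$ persist there, and we call an orbit that satisfies them \emph{rising}. A rising orbit either crosses $V_s$ transversally or converges to an equilibrium with $V\le V_s$.

For $I>0$ the orbit from rest is rising. If $I>I_f$, it crosses $V_s$. If $I=I_f$, it converges to the fold from below, by Lemma \ref{upper}. This convergence is not exponential, because
\begin{equation}\label{algebraic}
\dot V\le\Phi(V,0)+I_f\le C(V_f-V)^2.
\end{equation}

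\subsection*{Reduction near the fold}

At the fold, the characteristic polynomial of the $(V,m)$ subsystem is
\[
z\,\Big(1+\sum_j\frac{F_{m_j}m_{j,\infty}'}{z+\rho_j}\Big)\prod_j(z+\rho_j).
\]
Zero is a simple root, with eigenvector $(1,m_\infty')$. All other roots have negative real part.

Add the equations $\dot I=\dot\e=0$. We use the center manifold reduction theorem \cite[Section 5.1]{SSTC} in the following form. Near an equilibrium of a smooth system with no eigenvalue of positive real part, there are a $C^3$ center manifold and a $C^3$ projection onto it, along strong stable fibers, that commutes with the flow. A nearby orbit approaches its projection at a uniform exponential rate $\gamma$ as long as the projection stays near the equilibrium. We call the projected orbit the \emph{shadow}.

The projection preserves $I$ and $\e$, and preserves $n$ when $\e=0$. Indeed, these quantities remain conserved when the nonlinear terms are cut off in the construction, and points of one fiber are then forward asymptotic.

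The center manifold is a graph $m=\hat m(V,n,I,\e)$. For $\e=0$, invariance reads
\begin{equation}\label{graph}
m_{j,\infty}(V)-\hat m_j=\dot V\,\partial_V\hat m_j/\rho_j.
\end{equation}
Substitution in the voltage equation gives $\dot V=(\Phi+I)/\hat c$, where $\hat c$ is a $C^1$ function equal to $c$ at the fold. Let $(\tilde V,\tilde n)$ be the coordinates of the shadow, and set
\[
x=\frac ac(\tilde V-V_f),\qquad \nu=\frac a{c^2}(I-I_f),\qquad b=-\frac a{c^2}\Phi_n(V_f,0).
\]
Then $\dot x=f(x,\tilde n,\nu,\e)$ and $\dot{\tilde n}=\e G(x,\tilde n)$. Here $f$ and $G$ are $C^3$, $b\cdot G(0,0)=\sigma$, and
\begin{equation}\label{taylor}
f=x^2+\nu-b\cdot\tilde n+O\big(|x|^3+(|x|+|\tilde n|+|\nu|)(|\tilde n|+|\nu|)+\e\big).
\end{equation}

Below, $C_\theta$ and $O_\theta$ may depend on a tolerance $\theta$ and on the choices made with it. They never depend on $\e$, $\nu$ or $t$.

\begin{lemma}\label{passage}
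Fix $V_1\in(V_f,V_s)$ and $0<\theta\le1/100$. Choose $\bar x>0$ small, then $t_0$ large, then $\tau_0,\nu_0>0$ small. For small $\e$, we have $L_\e\le C_\theta$ whenever $\nu\ge\nu_0$. For $|\nu|\le\nu_0$ the following hold.
\begin{enumerate}
\item[(a)] $V<V_f$ on $[0,t_0]$. At $t_0$ we have $-\bar x/2\le x\le-1/C_\theta$, $\partial_\nu x=O_\theta(1)$, and $\tilde n,\partial_\nu\tilde n=O_\theta(\e)$.
\item[(b)] Let the \emph{exit time} $t_e$ be the first time after $t_0$ with $x=\bar x$. On $[t_0,\min(t_e,\tau_0/\e)]$ we have $V<V_1$ and $|x|\le\bar x$, the solution is within $Ce^{-\gamma(t-t_0)}$ of its shadow, and
\begin{gather}
\tilde n=\e t\,\big(G(0,0)+O(\bar x+\tau_0)\big)+O_\theta(\e),\label{drift}\\
|\dot x-(x^2+\nu-\sigma\e t)|\le\theta\,(x^2+|\nu|+|\sigma|\e t)+C_\theta\e.\label{riccati}
\end{gather}
\item[(c)] If $t_e\le\tau_0/\e$, the exit is transversal and $t_e<L_\e\le t_e+C_\theta$.
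\end{enumerate}
\end{lemma}

\begin{proof}
For $\nu$ in a compact subset of $(0,\infty)$, the bound on $L_\e$ follows from the transversal crossing in the frozen system. For $I\ge1+\max_{B(V_s)}|F|$ it follows from $\dot V\ge1$.

(a) For $\nu=\e=0$, the shadow tends to $x=0$ and solves $\dot x=x^2+O(x^3)$. So $x\le0$, and \eqref{algebraic} excludes $x\equiv0$. Take $t_0$ large and use smooth dependence on $(\nu,\e)$. The bounds on $\tilde n$ hold because $\tilde n(t_0)$ vanishes identically for $\e=0$.

(b) Integrating the equation for $\tilde n$ gives \eqref{drift}, and then \eqref{taylor} gives \eqref{riccati}. For small $\tau_0$ and $\nu_0$, this shows that $\dot x>0$ at $x=\pm\bar x$. Hence the shadow can leave only through $x=\bar x$.

(c) Consider the point of the center manifold with $x=\bar x$, $n=0$ and $\nu=\e=0$. By \eqref{graph} its orbit is rising, so by (H1) it crosses $V_s$ transversally. All nearby states and parameters therefore give a spike in bounded time. The exit state is among them if $t_0$ is large and $\tau_0,\nu_0,\e$ are small.
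\end{proof}

\subsection*{Robust latency under net slow positive feedback}

For comparison with the competitive case, we record a quantitative version of the latency that \cite{FDS} attributes to cooperativity. It applies to the mirrored model with $n_h<0$.

\begin{proposition}\label{coop}
Assume (H1) and $\beta<0$. There is $\mu>0$ such that, for $I$ in any compact subset of $(I_f-\mu,I_f)$ and small $\e$,
\[
\frac{I_f-I}{2|\beta|\e}\le L_\e(I)\le\frac{2(I_f-I)}{|\beta|\e}.
\]
\end{proposition}

\begin{proof}
Take $\theta=1/100$, and $\mu$ so small that $|\nu|\le\min(\nu_0,|\sigma|\tau_0/2)$. While $|\sigma|\e t\le|\nu|/2$, inequality \eqref{riccati} gives $\dot x<0$ at $x=0$, so there is no exit. Once $|\sigma|\e t\ge3|\nu|/2$, it gives $\dot x\ge|\nu|/4$, so a spike follows in bounded time. Finally, $|\nu/\sigma|=(I_f-I)/|\beta|$.
\end{proof}

\section{The latency law of competitive models}

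We return to (H1)--(H3). Define the set of steps that fire late, and a scale, by
\[
\Lambda_\e(T)=\{I\ge0:\ T<L_\e(I)<\infty\},\qquad \eta=(\sigma\e)^{1/3}.
\]
No upper limit is placed on the spike time in $\Lambda_\e(T)$. Let $\lambda_D(S)$ be the lowest Dirichlet eigenvalue of $-d^2/ds^2+s$ on $[0,S]$. It decreases continuously and strictly from $+\infty$ to $\lambda_\infty=2.338\ldots$, where $-\lambda_\infty$ is the first zero of the Airy function $\mathrm{Ai}$. We write $|\cdot|$ for the Lebesgue measure of a set.

\begin{theorem}\label{T2}
Assume (H1)--(H3).
\begin{enumerate}
\item As $\e\to0$ with $S>0$ fixed,
\[
\inf\{I\ge0:L_\e(I)<\infty\}=I_f+\frac{c^2}a\eta^2(\lambda_\infty+o(1)),\qquad
|\Lambda_\e(S/\eta)|=\frac{c^2}a\eta^2\big(\lambda_D(S)-\lambda_\infty+o(1)\big).
\]
\item For every $\delta>0$ there are $S_0,\bar\tau,\e_0>0$ such that, for $\e\le\e_0$ and $S_0/\eta\le T\le\bar\tau/\e$,
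\[
\eta^2e^{-(\frac43+\delta)(\eta T)^{3/2}}\le|\Lambda_\e(T)|\le\operatorname{diam}\Lambda_\e(T)\le\eta^2e^{-(\frac43-\delta)(\eta T)^{3/2}}.
\]
\end{enumerate}
In particular, for each $\tau>0$ there is $C>0$ such that $\operatorname{diam}\Lambda_\e(\tau/\e)\le e^{-1/(C\e)}$ for small $\e$.
\end{theorem}

The last assertion follows from part 2, since $\Lambda_\e(T)$ decreases with $T$.

Fix $V_1>V_f$ for which Lemma \ref{lower} holds. By Theorem \ref{T1} and Lemma \ref{passage}, only $0\le\nu\le\nu_0$ needs study. Rescale by
\[
s=\eta t,\qquad y=x/\eta,\qquad \lambda=\nu/\eta^2,\qquad s_0=\eta t_0,\qquad s_{\max}=\eta\tau_0/\e.
\]
Then $s_0\to0$ and $y(s_0)\to-\infty$ as $\e\to0$. On $[s_0,s_{\max}]$ and up to the exit, \eqref{riccati} gives, for small $\e$,
\begin{equation}\label{scaled}
|y_s-(y^2+\lambda-s)|\le\theta\,(y^2+\lambda+s+1).
\end{equation}
We take $\tau_0$ so small that $\eta\sqrt{s_{\max}}=\sqrt{\sigma\tau_0}<\bar x/2$. Then $y>2\sqrt s$ at the exit.

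If $\lambda\ge64$ and $s\le1$, then \eqref{scaled} gives $y_s\ge(y^2+\lambda)/2$. So the exit occurs before $s_0+2\pi/\sqrt\lambda<1$, and
\begin{equation}\label{large}
\eta L_\e\le2\pi/\sqrt\lambda+o(1)\qquad\text{uniformly in }\lambda\ge64.
\end{equation}

\subsection{Absence of a second approach to threshold}

\begin{lemma}\label{noreturn}
Suppose that at some $s\in[1,s_{\max}]$ before the exit we have $0\le\lambda\le s/2$ and $y\le-\sqrt s/4$. Then $L_\e=\infty$.
\end{lemma}

\begin{proof}
Put $t_1=s/\eta$ and $H(t)=\Phi(V_f,n(t))+I$. At $t_1$ we have $|\tilde n|+\nu+\e=O(\eta^2s)=O(x^2)$. The shadow therefore satisfies
\[
\big(\tilde V-V_f,\ \hat m-m_\infty(V_f)\big)=\frac ca\,x\,\big(1,m_\infty'(V_f)\big)+O(x^2).
\]
For small $\bar x$, each component is below $-\eta/C$. The distance to the shadow is exponentially small in $1/\eta$. Hence $V<V_f$ and $m<m_\infty(V_f)$ at $t_1$. By \eqref{drift},
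\[
H(t_1)=\frac{c^2}a\eta^2\big(\lambda-s+O((\bar x+\tau_0)s)+o(1)\big)<0.
\]
Also $V<V_1$ on $[0,t_1]$. By Lemmas \ref{lower} and \ref{upper}, we have $0<V<V_f$ after $t_1$ for as long as $H\le0$.

Suppose $H$ first returns to zero at $t_2>t_1$. By (H2), $\Phi(V_f,0)-\Phi(V_f,n)\ge|n|/C$ for $0\le n\le n_\infty(V_1)$. Hence $|n(t_2)|\le C\nu_0$, and $|n|\le C(\nu_0+\e)$ on $[t_2-1,t_2]$. On this interval $V\ge0$ and
\[
\dot V\ge F(V,0,n)+I\ge I_f/2-CV.
\]
Thus $V(t_2)$ exceeds a positive constant independent of $\nu_0$ and $\e$. For small $\nu_0$ we obtain $n_{i,\infty}(V)>n_i$ and $\Phi_{n_i}(V_f,n)<0$ at $t_2$, for every $i$. So $\dot H(t_2)<0$, a contradiction.
\end{proof}

\subsection{Latencies of order $\e^{-1/3}$}

\begin{proof}[Proof of Theorem \ref{T2}, part 1]
Let $\psi''=(s-\lambda)\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. Let $Z(\lambda)\in(0,\infty]$ be the first positive zero of $\psi$. By Sturm theory, $Z=\infty$ for $\lambda\le\lambda_\infty$, and $Z$ is the inverse of $\lambda_D$ on $(\lambda_\infty,\infty)$. The continuous angle $\alpha$ defined by $\tan\alpha=-\psi'/\psi$ and $\alpha(0)=-\pi/2$ solves
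\[
\alpha_s=\sin^2\alpha+(\lambda-s)\cos^2\alpha.
\]
It is below $\pi/2$ before $Z(\lambda)$ and above $\pi/2$ afterwards.

Let $\e\to0$ along currents with $0\le\lambda_\e\to\lambda<\infty$. By \eqref{scaled}, $\arctan y$ solves the same equation with an error at most $\theta(1+\lambda+s)+o(1)$. By Gronwall's inequality it stays within $C\theta+o(1)$ of $\alpha$ on bounded intervals, up to the exit. The exit occurs when $\arctan y=\pi/2-o(1)$. Since $\theta$ is arbitrary, Lemma \ref{passage} gives $\eta L_\e\to Z(\lambda)$.

If $\lambda<\lambda_\infty$, then $\psi$ has no positive zero and is not a multiple of $\mathrm{Ai}(s-\lambda)$. Hence $-\psi'/\psi\sim-\sqrt s$ as $s\to\infty$. Choose a fixed large $s$ and then a small $\theta$. Lemma \ref{noreturn} gives $L_\e=\infty$ for small $\e$.

These statements hold along every convergent sequence $\lambda_\e$. Together with \eqref{large}, they locate the smallest firing current at $\lambda_\infty+o(1)$. They also show that, in the variable $\lambda$, the set $\Lambda_\e(S/\eta)$ contains and is contained in intervals whose endpoints tend to $\lambda_\infty$ and $\lambda_D(S)$.
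\end{proof}

\subsection{The stretched exponential tail}

Let $0\le\lambda\le64$ and $s_1=\theta^{-2}$. For $s\ge s_1$ put $z=y/\sqrt s$ and $\xi=\frac23s^{3/2}$. Then \eqref{scaled} gives
\[
|z_\xi-(z^2-1)|\le3\theta(z^2+1).
\]
It follows that $z_\xi\ge\theta z^2$ for $z\ge1+5\theta$, and $z_\xi\le-4\theta$ for $|z|\le1-5\theta$. A unit interval of $s$ covers at least $1/\theta$ units of $\xi$. By Lemmas \ref{passage} and \ref{noreturn}, at any $s\in[s_1,s_{\max}-1]$ before the exit,
\begin{equation}\label{alternative}
z\ge1+5\theta\ \Longrightarrow\ \eta L_\e\le s+2,\qquad\qquad
z\le1-5\theta\ \Longrightarrow\ L_\e=\infty.
\end{equation}
Orbits that fire late must therefore follow $z=1$. We now measure how fast two such orbits separate.

\begin{lemma}\label{separation}
Take $\lambda_1\ne\lambda_2$ in $[0,64]$ and $s_1+1\le s_*\le s_{\max}$. Suppose that neither orbit exits by $s_*$, and that both satisfy $|z-1|\le6\theta$ on $[s_1,s_*]$. Then $P=(y_1-y_2)/(\lambda_1-\lambda_2)$ satisfies
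\[
C_\theta^{-1}e^{(\frac43-10\theta)s_*^{3/2}}\le P(s_*)\le C_\theta\, e^{(\frac43+10\theta)s_*^{3/2}}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the difference of the two vectors $\tilde n$, divided by $\eta^2(\lambda_1-\lambda_2)$. Subtract the reduced equations and average derivatives along the segment joining the two states. This gives
\begin{equation}\label{PQ}
P_s=AP+\bar f_n\cdot Q+\bar f_\nu,\qquad |Q_s|\le C\eta|P|+C\eta^2|Q|,
\end{equation}
with $|\bar f_n|\le C$ and $3/4\le\bar f_\nu\le2$. Since $f_x=2x+O(x^2+|\tilde n|+|\nu|+\e)$,
\begin{equation}\label{A}
A=y_1+y_2+O\big(\bar x(|y_1|+|y_2|)+\eta(1+s)\big).
\end{equation}
By Lemma \ref{passage}(a), $P(s_0)=O_\theta(\eta)$ and $Q(s_0)=O_\theta(\e)$.

On $[s_0,s_1+1]$ both orbits obey $y_s\ge y^2/2-C_\theta$. Since they do not exit, $y\le C_\theta$ on $[s_0,s_1]$. The same inequality gives $y\ge-C_\theta$ on $[1,s_1]$, whatever the initial value. So $A\le C_\theta$ on $[s_0,s_1]$ and $|A|\le C_\theta$ on $[1,s_1]$. Gronwall's inequality yields $|P|\le C_\theta$ and $|Q|\le C_\theta\eta$ on $[s_0,s_1]$. The forcing $\bar f_n\cdot Q+\bar f_\nu$ is then at least $1/2$, and variation of constants gives $P(s_1)\ge1/C_\theta$.

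Choose $C_1$ large, depending on $\theta$, so that $|Q|<C_1\eta P$ at $s_1$. For $s\ge s_1$ we have $\eta s\le\sqrt{\sigma\tau_0}\sqrt s$. With $\bar x$ and $\tau_0$ small, \eqref{A} gives $|A-2\sqrt s|\le14\theta\sqrt s$. As long as $|Q|\le C_1\eta P$, we thus have, for small $\e$,
\begin{equation}\label{growth}
(2-15\theta)\sqrt s\,P\le P_s\le(2+15\theta)\sqrt s\,P+2.
\end{equation}
In particular $P_s\ge P>0$, and $|Q_s|\le2C\eta P<C_1\eta P_s$. So the inequality $|Q|<C_1\eta P$ persists up to $s_*$. Integrating \eqref{growth} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, part 2]
Take $\theta=\min(\delta/20,1/100)$, $\bar\tau=\tau_0/2$ and $S_0\ge s_1+3$. Put $S=\eta T$.

\emph{Upper bound.} By Theorem \ref{T1} and \eqref{large}, every current in $\Lambda_\e(T)$ has $0\le\lambda\le64$. Its orbit does not exit by $S-2$. By \eqref{alternative}, it has $|z-1|<5\theta$ on $[s_1,S-2]$. For two such currents, Lemma \ref{separation} gives
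\[
|\lambda_1-\lambda_2|\le C_\theta\sqrt S\,e^{-(\frac43-10\theta)(S-2)^{3/2}}.
\]

\emph{Lower bound.} Define $\bar z(\lambda)=2$ if the orbit has exited by time $S$, and $\bar z(\lambda)=\min(z(S),2)$ otherwise. This function is continuous on $[0,64]$, because exits are transversal and have $y>2\sqrt s$. We have $\bar z(64)=2$. The current $I_f$ never fires, so \eqref{alternative} gives $\bar z(0)<1+5\theta$.

Hence there is an interval $[\lambda_1,\lambda_2]$ on which $1+5\theta\le\bar z\le1+6\theta$, with these two values at its endpoints. By \eqref{alternative}, all the corresponding currents belong to $\Lambda_\e(T)$. On $[s_1,S]$ their orbits have $z>1-5\theta$, again by \eqref{alternative}. They also have $z\le1+6\theta$, since $z$ increases above $1+5\theta$. Lemma \ref{separation} gives
\[
\lambda_2-\lambda_1=\frac{\theta\sqrt S}{P(S)}\ge C_\theta^{-1}e^{-(\frac43+10\theta)S^{3/2}}.
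\]

Multiply both estimates by $c^2\eta^2/a$, and enlarge $S_0$ to absorb the prefactors.
\end{proof}

\section{Two competitive models that fire late}

The upper bounds above rest on the absence of an undershoot. We now show that an undershoot can be converted into a late spike. For $d=1$ or $2$ compartments, with $V,w\in\mathbb R^d$ and standard basis vectors $e_i$, consider
\begin{equation}\label{circuit}
\dot V=Ie_1-\Gamma V-w+Mh\,\phi(V_d)\,e_d,\qquad
\dot w=\e(kV-w),\qquad
\dot h=\e(h_\infty(V_d)-h).
\end{equation}
In this section $V_i$ is the voltage of compartment $i$. We take
\[
\Gamma=1\ \ (d=1),\qquad
\Gamma=\begin{pmatrix}3/2&-1/2\\-1/2&3/2\end{pmatrix}\ \ (d=2),\qquad
h_\infty(v)=\frac1{1+e^{q(v+1)}},
\]
with $k,M,q>0$. We set $\phi(v)=v^2e^{v-1/v}$ for $v>0$ and $\phi(v)=0$ otherwise. This function is smooth, and for $v>0$ it satisfies $\phi''>0$ and $\phi'\ge\phi>0$.

The resting state is $V=w=0$, $h=h_0:=1/(1+e^q)$. Each compartment has a unit leak and an activating outward current. The last compartment also has an inactivating sodium current $I_{Na}=Mh\phi(V_d)$. All slow gates are competitive. For $d=2$, the stimulus enters a dendrite that is coupled to the soma by a conductance $1/2$.

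\begin{theorem}\label{T3}
\leavevmode
\begin{enumerate}
\item For every $\kappa_0>1/4$ and $\omega>0$ there are a model \eqref{model} with $p=0$ and $N=2$ satisfying (H1)--(H3), a value of $\e$ with $\e K\le\kappa_0g^2$, and a step $0<I<\omega I_f$ that fires. Thus the constant $4$ in \eqref{four} is optimal.
\item Let $d=2$ and $k=10$. There are $M,q,C,\e_0>0$ with the following property. For all $\e\le\e_0$, all $I\in[264,528]$ and every detection level $V_s\ge C$, the somatic voltage $V_2$ first reaches $V_s$ at a time between $1/(C\e)$ and $C/\e$. All these currents lie below the fast threshold.
\end{enumerate}
\end{theorem}

Once $V_s$ is fixed, $\phi$ and the linear activation curves can be made to saturate outside the bounded range visited before the spike.

\subsection*{An undershoot prepares a late spike}

Write $\tau=\e t$. Let $V^{lin}$ be the response of \eqref{circuit} for $M=0$, and let $V^*$ be its steady state.

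\begin{lemma}\label{rebound}
Fix $k,\delta>0$ and a family of pairs $(I,\e)$, with $I$ positive and bounded and $\e\le1$. Suppose that for each pair $V_d^*\ge1$, and that there are slow times $0<\tau_1\le\tau_2-\delta$, with $\tau_2\le1/\delta$, such that
\[
V_d^{lin}\ge-\tfrac34\ \text{on }[0,\tau_1],\qquad
V_d^{lin}\le-\tfrac14\ \text{on }[\tau_1,\tau_2],\qquad
V_d^{lin}\le-2\ \text{on }[\tau_2-\delta,\tau_2].
\]
Then there are $M$ and $C$ such that, for all large $q$ and all pairs, $V_d<C$ for $\tau\le\tau_2$ and $V_d$ tends to $+\infty$ at a slow time at most $C$.
\end{lemma}

\begin{proof}
The constants below are independent of $M$, $q$ and the pair. For the linear circuit with a vector input $u(t)$, the energy $E=\frac\e2|V|^2+\frac1{2k}|w|^2$ satisfies
\begin{equation}\label{energy}
E_\tau\le-|V|^2-|w|^2/k+u\cdot V\le-E+|u|^2/2.
\end{equation}
Starting from zero, we get $|w|\le\sqrt k\sup|u|$, and then $|V|\le(1+\sqrt k)\sup|u|$. So the linear response is bounded, and the full response differs from it by at most $C\sup I_{Na}$.

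\emph{The undershoot removes inactivation.} Suppose $|V-V^{lin}|\le1/8$ up to some slow time in $[0,\tau_2]$. Before $\tau_1$ we then have $h\le e^{-q/8}$, so $I_{Na}\le CMe^{-q/8}$. After $\tau_1$ we have $I_{Na}=0$. For $q$ large in terms of $M$, the difference is therefore at most $1/16$, and by continuity it stays so on all of $[0,\tau_2]$. Hence $(V,w)$ is bounded on this interval, $V_d(\tau_2)<0$, and $h(\tau_2)\ge(1-e^{-\delta})/2$.

\emph{The voltage recovers in bounded slow time.} Apply the first inequality in \eqref{energy} to $(V-V^*,w-kV^*)$, with $u=I_{Na}e_d$. While $V_d\le1/2$, we have $I_{Na}(V_d-V_d^*)\le0$, so $E_\tau\le-1/4$. Therefore $V_d$ reaches $1/2$ at a bounded slow time $\tau_3$, and $|w|\le C_1$ until then. Since $h_\tau\ge-h$, there is a constant $h_1>0$ with $h(\tau_3)\ge2h_1$.

The matrix $e^{-\Gamma t}$ has nonnegative entries, and $I,I_{Na}\ge0$. So all voltages are bounded below while $w$ is bounded. For $d=2$, the dendritic equation then shows that $V_1$ is bounded up to $\tau_3$.

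\emph{The sodium current fires.} After $\tau_3$, and as long as $|w|\le C_1+1$ and $h\ge h_1$, we have for $V_d\ge1/2$ and large $M$
\[
\dot V_d\ge-\tfrac32V_d-C+Mh_1\phi(V_d)\ge\tfrac12Mh_1\phi(V_d).
\]
Thus $V_d$ increases, and over this phase
\[
\int(1+V_d)\,dt\le\frac2{Mh_1}\int_{1/2}^\infty\frac{1+v}{\phi(v)}\,dv=O(1/M).
\]
The dendritic voltage, if present, stays bounded, and $w$ and $h$ change by $O(1/M)$. For large $M$ the two assumed bounds persist, so $V_d$ blows up within a time $O(1/M)$. Fix such an $M$, and then take $q$ large.
\end{proof}

\subsection*{One compartment just beyond the condition on $\e$}

\begin{proof}[Proof of Theorem \ref{T3}, part 1]
Take $d=1$, $\kappa_1\in(1/4,\kappa_0)$ and $k=\kappa_1/\e$. The function $v=V^{lin}/I$ solves
\[
\ddot v+(1+\e)\dot v+(\e+\kappa_1)v=\e,\qquad v(0)=0,\quad\dot v(0)=1.
\]
For $\e=0$ this is a damped sine. Fix $\e>0$ so small that $v$ still rises to a first maximum and then decreases to a negative first minimum. Since $V^*=I/(1+k)$, Lemma \ref{rebound} applies to the single pair $(I,\e)$ once $I$ is large. Fix this $I$ and the resulting $M$.

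With slow gates $w$ and $h_0-h$, the system has the form \eqref{model}, and $\Phi(V,0)=-V+Mh_0\phi(V)$. Hypotheses (H1) and (H2) hold with $Mh_0\phi'(V_f)=1$ and any $V_s>V_f$. By convexity, (H3) holds with
\[
g=1-Mh_0\phi(V_f)/V_f\ge1-1/V_f.
\]
Moreover $I_f=gV_f$, and $K=k$ because $\phi(0)=0$. As $q\to\infty$ we have $V_f\to\infty$. Hence $\e K/g^2\to\kappa_1$ and $I/I_f\to0$, while the step $I$ fires.
\end{proof}

\subsection*{Two compartments in the singular limit}

\begin{proof}[Proof of Theorem \ref{T3}, part 2]
For $M=0$, the modes $V_\pm=V_1\pm V_2$ decouple, with leaks $g_+=1$ and $g_-=2$. Solving the two planar linear systems gives, uniformly for bounded $\tau$,
\[
\frac{V_\pm}I=\frac1{g_\pm+10}+\Big(\frac1{g_\pm}-\frac1{g_\pm+10}\Big)e^{-(1+10/g_\pm)\tau}-\frac{e^{-g_\pm t}}{g_\pm}+O(\e).
\]
With $j=I/264\in[1,2]$, this yields $V_2^*=j$ and
\[
V_2^{lin}=j\big(R(\tau)-132e^{-t}+66e^{-2t}\big)+O(\e),\qquad R(\tau)=1+120e^{-11\tau}-55e^{-6\tau}.
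\]
For $t\le\e^{-1/2}$ this equals $66j(1-e^{-t})^2+o(1)$. Afterwards it equals $jR(\tau)+o(1)$.

The function $R$ decreases on $[0,\tau_2]$, where $\tau_2=\frac15\log4$, from $66$ to
\[
R(\tau_2)=1-25\cdot4^{-6/5}<-3.
\]
Define $\tau_1\in(0,\tau_2)$ by $jR(\tau_1)=-1/2$. Choose $\delta$ so that $R\le-5/2$ on $[\tau_2-\delta,\tau_2]$. Lemma \ref{rebound} then applies uniformly to all $j\in[1,2]$ and all small $\e$, and gives the latency bounds.

Finally, freeze the slow gates at rest and eliminate $V_1$ from the equilibrium equations. The result is $I=4V_2-3Mh_0\phi(V_2)$. The fast threshold is the maximum of the right side, which exceeds $528$ for large $q$.
\end{proof}

\section{Discussion}

\subsection*{Latency separates the two kinds of feedback beyond the scale $\e^{-1/3}$}

Under (H1)--(H3), the planar conclusion of \cite{FDS} holds for any number of gates in a precise sense. Delays comparable to the slow time constant occupy an exponentially short range of currents. When $\beta<0$, Proposition \ref{coop} gives such delays on a fixed range. The conclusion cannot be strengthened to a bound on the latency that is uniform in $\e$. Delays of order $\e^{-1/3}$ always occupy a range proportional to $\e^{2/3}$. Over the range of Theorem \ref{T2}, the model enters the leading asymptotics only through $a$, $c$ and $\beta$.

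\subsection*{Latency alone does not identify a cooperative channel in an extended cell}

If the two compartments of \eqref{circuit} are merged into one, the resulting model satisfies (H1)--(H3) and obeys Theorem \ref{T2}. The robust delay in Theorem \ref{T3} is thus due to the spatial arrangement of the same competitive gates. Adaptation in the dendrite withdraws the input while the somatic outward current is still active, and this drives the soma below rest.

The examples are existence results with steep inactivation curves, and are not fitted to a particular neuron. The latency law is asymptotic, and we do not claim uniformity as the resting state approaches the fold. Prepulses and sequential gating schemes, such as calcium-activated currents, lie outside its hypotheses.

\end{document}
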